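# The Price of Converging on Every Network: A Tight Hitting-Time Bound for Decentralized Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some versions of the nested primal-dual gradient algorithm (NPGA) of Li and Su converge with the same step-sizes on every connected network, however ill-conditioned the full-row-rank coupling matrix is. We determine how fast an algorithm with this property can be. We consider linear time-invariant gossip algorithms in which all agents follow the same rule and pass one multiplier estimate per iteration to their local solvers. Their memory is finite but arbitrary, and they may be tuned for a target network. On every network of $n$ agents, they need $\Omega(\sqrt{\kappa n})$ iterations and $\Omega(\sqrt{\kappa H})$ communication rounds per digit of accuracy, in the worst case over quadratic problems with equality constraints. Here $\kappa\ge4$ is the condition number of the centralized problem and $H$ is the hitting time of the random walk on the network. A suitably tuned variant of NPGA attains both bounds at once. Its guarantee extends to general problems under either of the two conditions of Li and Su, with the condition number of the local costs added to the iteration count.

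**Index Terms**—Constraint-coupled optimization, lower bound, network-independent step-sizes, hitting time, linear convergence.

## I. Introduction

Let $n\ge2$ agents communicate over a connected undirected graph $\mathcal G$ in order to solve

$$
\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h\Big(\sum_{i=1}^nA_ix_i\Big).\tag{P1}
$$

Only agent $i$ knows $f_i$, $g_i$ and $A_i\in\mathbb R^{p\times d_i}$. The functions $f_i$ are $\mu$-strongly convex and $l$-smooth, while $g_i$ and $h$ are convex. Write $A=[A_1,\dots,A_n]$. Extending [2], Li and Su [1] proved that NPGA converges linearly in two cases:

- **Case I:** $g_i=0$ for all $i$, and $A$ has full row rank.
- **Case II:** $h$ is $l_h$-smooth.

One of their results stands out. For equality constraints, several versions of NPGA admit step-sizes that depend only on $\mu$, $l$ and $\max_i\|A_i\|$ [1, Theorem 3]. A weak link or a nearly singular $A$ can slow these versions down, but cannot make them diverge. We call such algorithms *universal*. The property is familiar from NIDS [3]. It is especially valuable for (P1), because the smallest singular value of $A$ depends on the private data of all agents.

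This paper addresses two questions:

1. How fast can a universal algorithm be on a given network, if it may store more vectors and use more elaborate network matrices than NPGA?
2. Can that speed be reached for general problems in Cases I and II?

We measure speed against the condition number $\kappa$ of the centralized problem, defined in (2), and write $\chi$ for the inverse spectral gap. All counts are per digit of accuracy. On the quadratic problems used below, the guarantee of [1, Theorem 3] is no better than order $n\kappa+\chi$. Later work improves on this, but leaves both questions open.

1. Yarmoshik *et al.* [4] obtained matching upper and lower bounds for equality constraints in terms of local condition numbers. See [5] for general $g_i$ and $h$, and [6] for mixed constraints. On our problems, the upper bound of [4] is $O(\sqrt{\kappa n\chi})$ rounds. Its lower bound concerns a worst graph and worst data for the given parameters.
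2. The multi-consensus method Mudag [7], applied to the duals of our problems, needs $O(\sqrt{\kappa\chi}\log(n\kappa))$ rounds. Its convergence guarantee requires a valid bound on $\chi$.
3. For consensus optimization, the lower bounds in terms of the global condition number [8], [9] exceed the classical ones by a logarithmic factor. They allow the algorithm to rely on the network, so they do not capture the cost of universality.

Our answer involves the hitting time $H$ of the random walk defined by the mixing matrix. The contributions are as follows.

1. We prove a lower bound on every network (Theorem 1). For $\kappa\ge4$, a universal algorithm of the linear time-invariant form in Definition 1 needs $\Omega(\sqrt{\kappa n})$ iterations and $\Omega(\sqrt{\kappa H})$ rounds. The constants are absolute. In particular, they do not depend on the memory of the algorithm.
2. We give an anchored variant of NPGA that converges linearly on every network in Cases I and II (Theorem 2). Only one agent needs to know $h$. With $R$ rounds per iteration and tuned step-sizes, it needs $O(l/\mu+\sqrt{\kappa n}+\sqrt{\kappa H}/R)$ iterations.
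3. Consequently, the optimal iteration count of universal algorithms of this form on our problems is $\Theta(\sqrt{\kappa(n+H/R^2)})$, for every network, every $R$ and every $\kappa\ge4$ (Corollary 1). On cycles and two-dimensional tori, the resulting round count improves on the bounds of both [4] and [7].

Several ideas come from earlier work. Describing gossip algorithms by transfer functions follows [10]. Bounding rates through gain margins follows [11], [12], and the phase condition in Lemma 3 is related to the scalable stability conditions of [13]. The square root of a hitting time also appears in quantum search [14], although we use no result from that subject. To our knowledge, the hitting-time bounds for (P1) are new.

## II. Preliminaries

*Notations:* $\mathbf 1$ is the all-ones vector and $\mathbf e_i$ is the $i$-th unit vector. The symbols $\circ$, $\otimes$ and $\dagger$ denote the entrywise product, the Kronecker product and the pseudoinverse. Norms are Euclidean or spectral unless marked otherwise. We stack local vectors as $\mathbf x\in\mathbb R^d$, where $d=\sum_id_i$, and $\boldsymbol\lambda\in\mathbb R^{np}$. We set $f=\sum_if_i$, $g=\sum_ig_i$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$. The conjugate of $h$ is $h^*$.

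A sequence converges with *time constant* $T$ if its error at iteration $k$ is $O(e^{-k/T})$. Thus $T$ is proportional to the number of iterations per digit.

A *mixing matrix* of $\mathcal G$ is a symmetric, stochastic, positive semidefinite matrix $W$ whose entries are positive exactly on the diagonal and on the edges. Semidefiniteness can always be arranged by passing to $(I+W)/2$. Let $1=w_1>w_2\ge\dots\ge w_n\ge0$ be the eigenvalues of $W$, with orthonormal eigenvectors $v_1,\dots,v_n$. Define $\chi=1/(1-w_2)$ and

$$
H=n\max_i\,[(I-W)^\dagger]_{ii}=\max_i\sum_{t=2}^n\frac{n\,v_t(i)^2}{1-w_t}.\tag{1}
$$

This is the largest expected time that the random walk with transition matrix $W$ needs to reach a prescribed agent from a uniformly random start [15, Ch. 10]. It satisfies $n-1\le H\le(n-1)\chi$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $l$-smooth, with $l\ge\mu>0$. The functions $g_i$ and $h$ are proper, closed and convex. There is a pair $(\mathbf x^*,\lambda^*)$ with

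$$
-A^\top\lambda^*\in\nabla f(\mathbf x^*)+\partial g(\mathbf x^*),\qquad A\mathbf x^*\in\partial h^*(\lambda^*).
$$

Let $a\ge\|A\|$. Let $0<m\le\sigma_{\min}^2(A)/l$ in Case I, and $0<m\le1/l_h$ in Case II. The *condition number* is

$$
\kappa=\frac{a^2}{\mu m}.\tag{2}
$$

We choose $a$ and $m$ so that $\kappa\ge1$. Note that $\kappa$ does not depend on how the columns of $A$ are divided among the agents.

We also use three classical facts from complex analysis.

**Lemma 1.**

1. Let $F\not\equiv0$ be rational and let $U\subset\mathbb C$ be open. If $F$ takes negative real values at only finitely many points of $U$, then $F$ is holomorphic on $U$ and omits $(-\infty,0]$ there.
2. If $F$ is holomorphic with positive real part on $\{\operatorname{Re}s>-1/T\}$, then $\operatorname{Re}F(s)\le(1+sT)\operatorname{Re}F(0)$ for all $s\ge0$.
3. If $F$ is holomorphic with $|F|\le1$ on $\{\operatorname{Re}u>0\}$, and $F(r)=0$ for some $r>0$, then $|F(u)|\le|u-r|/|u+r|$.

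The first holds because a nonconstant rational function is an open map of the Riemann sphere. The other two are Harnack's inequality and the Schwarz lemma on a half-plane.

## III. Algorithm Class and Algorithm Design

### A. Universal Nested Algorithms

The lower bound uses the following *test problems*. Let $d_i=1$, $p=n$, $g_i=0$ and $f_i(x)=\frac12x^2-c_ix$, where $c\in\mathbb R^n$ is arbitrary. Let $h$ be the indicator function of $\{0\}$. The matrix $A$ is any square matrix with

$$
S:=A^\top A=I+\tau(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top),\qquad i\ne j,\quad 0\le\tau<1.\tag{3}
$$

These problems belong to Case I, with $\mu=l=\|A_i\|=1$ and condition number $(1+\tau)/(1-\tau)$. Their solution is $\mathbf x^*=0$, $\lambda^*=A^{-\top}c$.

Given a multiplier estimate $\lambda_i^k$, agent $i$ works on the local subproblem $\min_x f_i(x)+\langle\lambda_i^k,A_ix\rangle$. On a test problem, the minimizers of these subproblems form the vector

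$$
\boldsymbol\xi^k=c-\mathbf A^\top\boldsymbol\lambda^k.
$$

**Definition 1.** Let $R\ge1$ be an integer. A *nested algorithm with $R$ rounds* is one whose iterates on the test problems, from zero initialization, satisfy

$$
\mathbf x^k=\sum_{t=0}^kQ_t\,\boldsymbol\xi^{k-t},\qquad
\boldsymbol\lambda^k=\sum_{t=1}^k\big(L_t(W)\otimes I_p\big)\mathbf A\boldsymbol\xi^{k-t}.\tag{4}
$$

The real numbers $Q_t$ and the real polynomials $L_t$ are the same for all $W$, $A$ and $c$, and obey two conditions:

1. $\deg L_t\le Rt$.
2. $Q(z)=\sum_tQ_tz^{-t}$ is a nonzero rational function, and $L(z,w)=\sum_tL_t(w)z^{-t}$ is a ratio of polynomials in $(z,w)$ whose denominator $M(z,w)$ is monic in $z$.

The algorithm is *universal* if $\mathbf x^k\to\mathbf x^*$ and $\boldsymbol\lambda^k\to\mathbf 1\otimes\lambda^*$ for every test problem and every mixing matrix of $\mathcal G$.

**Remark 1.** Condition 1 says that each iteration applies $W$ at most $R$ times in succession. Condition 2 holds whenever the agents store finitely many vectors and update them by fixed linear rules. Their number is not restricted. The local solver may take one or several gradient steps, use momentum, or solve the subproblem exactly.

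The designer may choose the coefficients with full knowledge of $\mathcal G$, a target $\kappa$ and a target $W$. Universality only requires that the resulting algorithm still converges, however slowly, when the weights or the conditioning differ from the target.

**Remark 2.** On a test problem, NPGA reads

$$
\begin{aligned}
\mathbf x^{k+1}&=(1-\alpha)\mathbf x^k+\alpha\boldsymbol\xi^k,\\
\mathbf v^{k+1}&=(I-\mathbf C)\boldsymbol\lambda^k-\mathbf B\mathbf y^k+\beta\mathbf A\big((1+\theta)\mathbf x^{k+1}-\theta\mathbf x^k\big),\\
\mathbf y^{k+1}&=\mathbf y^k+\gamma\mathbf B\mathbf v^{k+1},\qquad \boldsymbol\lambda^{k+1}=\mathbf D\mathbf v^{k+1},
\end{aligned}
$$

where $\mathbf B=B\otimes I_p$, and likewise for $\mathbf C$ and $\mathbf D$. If $B^2$, $C$ and $D$ are fixed polynomials in $W$, then (4) holds with

$$
Q=\frac{\alpha}{z-1+\alpha},\qquad
L=\frac{\beta\big((1+\theta)z-\theta\big)(z-1)\,Q\,D}{z(z-1)+\gamma zB^2-(z-1)(1-C)D}.
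$$

Any $R$ that bounds the degrees of $B^2$, $D$ and $(1-C)D$ is admissible. By [1, Theorem 3] and its proof, NPGA-Exact diffusion and NPGA-Aug-DGM, for example, are universal for $\theta=0$ and positive step-sizes with $\alpha<1$, $\beta\le1$, $\gamma<1$.

### B. An Anchored Variant of NPGA

We now design an algorithm for the general problem (P1). Define the Fejér polynomial $p_R$, of degree $R$, by

$$
p_R(\cos^2\vartheta)=\frac{\sin^2((R+1)\vartheta)}{(R+1)^2\sin^2\vartheta}.
$$

It maps $[0,1]$ into itself, and $p_1(w)=w$. Set

$$
W_R=p_R(W),\qquad B=\Big(\frac{I-W_R}{8}\Big)^{1/2},\qquad \mathbf B=B\otimes I_p.
$$

We assign the coupling function to agent 1 by setting $\mathbf h(\boldsymbol\lambda)=h^*(\lambda_1)$. For $u=(\mathbf x,\mathbf y,\boldsymbol\lambda)$, define $\mathcal Tu=(\mathbf x^+,\mathbf y^+,\boldsymbol\lambda^+)$ by

$$
\begin{aligned}
\mathbf x^+&=\operatorname{prox}_{\alpha g}\big(\mathbf x-\alpha(\nabla f(\mathbf x)+\mathbf A^\top\boldsymbol\lambda)\big),\\
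\mathbf y^+&=\mathbf y+\mathbf B\boldsymbol\lambda,\\
\boldsymbol\lambda^+&=\operatorname{prox}_{\beta\mathbf h}\big(\boldsymbol\lambda+\beta\mathbf A(2\mathbf x^+-\mathbf x)-\mathbf B(2\mathbf y^+-\mathbf y)\big).
\end{aligned}\tag{5}
$$

This is a Condat–Vũ step [16], [17]. When $h^*=0$, it is NPGA with $C=B^2$, $D=I$ and $\theta=\gamma=1$, up to a shift in the index of $\mathbf y$.

Our algorithm couples the iterate $u^k$ to a slowly moving anchor $\bar u^k$:

$$
\begin{aligned}
u^{k+1}&=(1-\epsilon)\,\mathcal Tu^k+\epsilon\,\bar u^k,\\
\bar u^{k+1}&=(1-\epsilon)\,\bar u^k+\epsilon\,\mathcal Tu^k.
\end{aligned}\tag{6}
$$

It starts from any $u^0=\bar u^0$ with $\mathbf y^0=0$.

**Remark 3.** The agents store $\mathbf B\mathbf y$ in place of $\mathbf y$. The only network operation is then the product $\mathbf B^2\boldsymbol\lambda$, which takes $R$ rounds. The anchor serves the same purpose as the restarts in [18], but keeps the iteration time-invariant. Exponentially averaged proximal centers were used before in [19].

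## IV. Convergence Analysis

### A. Lower Bound

Fix a nested algorithm with $R$ rounds, and define

$$
E(z,w)=\frac{1+L(z,w)}{1+L(z,1)},\qquad q(z)=\frac{zQ(z)}{(z-1)(1+L(z,1))}.
$$

The function $E$ compares the response of the algorithm to disagreement among the agents with its response to their average. Note that $E(z,1)=1$, and that $E(z,w)\to1$ as $z\to\infty$. We write $E_{ij}(z)$ for the entries of the symmetric matrix $E(z,W)$.

We will show that universality keeps $E(z,w)$ away from zero, whereas fast convergence forces it to be small at $w_2,\dots,w_n$. Both arguments start from the following lemma.

**Lemma 2.** Fix a mixing matrix $W$, a matrix $A$ as in (3), and $0<\rho\le1$. If $\|\mathbf x^k\|=O(\rho^k)$ for every $c$, then

$$
E_{ii}(z)E_{jj}(z)\ne\tau^2E_{ij}(z)^2
$$

whenever $|z|>\rho$, except possibly at the zeros and poles of $q$ and the poles of $E(\cdot,W)$.

*Proof:* See Appendix A.

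Applying Lemma 2 to an almost isolated pair of agents gives a restriction on the phase of $E$.

**Lemma 3.** If the algorithm is universal, then for every $w\in[0,1]$ the function $E(\cdot,w)$ is holomorphic on $\{|z|>1\}$ and omits $(-\infty,0]$ there.

*Proof:* See Appendix B.

The next lemma combines this restriction with the limit of $R$ rounds per iteration. It is the reason that additional memory does not help.

**Lemma 4.** If the algorithm is universal, then for all $s>0$ and $w\in[0,1]$,

$$
E(e^s,w)\ \ge\ \max\Big\{\tanh^2\frac s2,\ \frac{s^2}{4\big(s^2+\pi^2R^2(1-w)\big)}\Big\}.
$$

*Proof:* See Appendix C.

In the other direction, fast convergence makes $E(z,W)$ nearly a matrix of rank one.

**Lemma 5.** Let the algorithm be universal, let $W$ be a mixing matrix and let $\kappa\ge4$. Suppose that, on $W$, the sequence $\mathbf x^k$ converges with time constant $T$ for every test problem with condition number at most $\kappa$. Then, at $z=e^s$ with $s=\sqrt\kappa/(65T)$,

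$$
E_{ij}\ge\sqrt{\tfrac89\,E_{ii}E_{jj}}\qquad\text{for all }i,j.
$$

*Proof:* See Appendix D.

**Theorem 1.** Consider a universal nested algorithm with $R$ rounds. Let $W$ be any mixing matrix of $\mathcal G$, with hitting time $H$, and let $\kappa\ge4$. Suppose that, on $W$, the sequence $\mathbf x^k$ converges with time constant $T$ for every test problem with condition number at most $\kappa$. Then

$$
T\ge\frac{\sqrt{\kappa n}}{75}\qquad\text{and}\qquad RT\ge\frac{\sqrt{\kappa H}}{205}.
$$

*Proof:* Let $s=\sqrt\kappa/(65T)$ and $z=e^s$. By Lemma 4, every $E(z,w_t)$ is positive. Since $E(z,1)=1$, the rows of $E(z,W)$ sum to one, and

$$
nE_{ii}=1+\sum_{t=2}^nn\,v_t(i)^2E(z,w_t)\ge1.
$$

Lemma 5 therefore gives, for each $i$,

$$
1=\sum_jE_{ij}\ge\sqrt{\tfrac89E_{ii}}\,\sum_j\sqrt{E_{jj}}\ge\sqrt{\tfrac89\,nE_{ii}}.
$$

Hence $nE_{ii}\le9/8$, that is,

$$
\sum_{t=2}^nn\,v_t(i)^2E(z,w_t)\le\frac18\qquad\text{for all }i.\tag{7}
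$$

To bound the iterations, let $b=\tanh(s/2)$. The weights $n\,v_t(i)^2$ in (7) sum to $n-1$, so Lemma 4 gives $(n-1)b^2\le1/8$. Thus $b^2\le1/8$ and $b\le1/(2\sqrt n)$. It follows that

$$
s=2\operatorname{artanh}b\le\frac{2b}{1-b^2}\le\frac8{7\sqrt n},
$$

which yields $T\ge7\sqrt{\kappa n}/520\ge\sqrt{\kappa n}/75$.

To bound the rounds, average (7) over $i$. This gives $\sum_{t\ge2}E(z,w_t)\le1/8$, so each term is at most $1/8$. Lemma 4 then forces $s^2\le\pi^2R^2(1-w_t)$ for $t\ge2$. Using Lemma 4 once more, we obtain

$$
E(z,w_t)\ge\frac{s^2}{8\pi^2R^2(1-w_t)}.
$$

Substitute this into (7) and maximize over $i$. By (1), we get $s^2H\le\pi^2R^2$. Hence $RT\ge\sqrt{\kappa H}/(65\pi)\ge\sqrt{\kappa H}/205$. ∎

**Remark 4.** The same bounds hold if the time constant refers to $\boldsymbol\lambda^k$. In that case $\boldsymbol\xi^k$ converges with time constant $T$, and the proof applies with $Q=1$.

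**Remark 5.** The first bound holds for every $R$, and even for the exact averaging matrix $W=\mathbf 1\mathbf 1^\top/n$. A centralized accelerated method solves the test problems with time constant $O(\sqrt\kappa)$. A universal nested algorithm therefore loses a factor of order at least $\sqrt n$, however much it communicates.

### B. Matching Upper Bound

Let $H_R=n\max_i[(I-W_R)^\dagger]_{ii}$.

**Lemma 6.** The null space of $B$ is spanned by $\mathbf 1$, and

$$
n-1\le H_R\le\tfrac43n+3H/R^2.\tag{8}
$$

Moreover, every $\boldsymbol\psi\in\mathbb R^{np}$ with $\psi_1=0$ satisfies

$$
\|\boldsymbol\psi\|^2\le32H_R\|\mathbf B\boldsymbol\psi\|^2,\qquad
\|\mathbf A^\top\boldsymbol\psi\|^2\le\frac{32a^2H_R}{n}\|\mathbf B\boldsymbol\psi\|^2.\tag{9}
$$

*Proof:* See Appendix E.

The second inequality in (9) treats the network and the coupling matrices jointly. This is where the hitting time replaces the spectral gap. It leads to an error bound for $\mathcal T$ on the invariant subspace

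$$
\mathcal U=\mathbb R^d\times\operatorname{range}(\mathbf B)\times\mathbb R^{np}.
$$

**Lemma 7.** Suppose that Assumption 1 and Case I or II hold, and that the positive step-sizes satisfy

$$
\alpha\le\frac1l,\qquad \alpha\beta\max_i\|A_i\|^2\le\frac18.\tag{10}
$$

Then $\mathcal T$ has a fixed point $u^*=(\mathbf x^*,\mathbf y^*,\mathbf 1\otimes\lambda^*)\in\mathcal U$. There is an inner-product norm $\|\cdot\|_P$ in which $\mathcal T$ is nonexpansive and

$$
\|u-u^*\|_P\le K\|u-\mathcal Tu\|_P\qquad\text{for all }u\in\mathcal U,
$$

where

$$
K=77\max\Big\{1,\frac{32\alpha\beta a^2H_R}{n}\Big\}\max\Big\{\frac1{\alpha\mu},\frac n{\beta m},\sqrt{32H_R}\Big\}.\tag{11}
$$

*Proof:* See Appendix F.

**Theorem 2.** Suppose that Assumption 1 and Case I or II hold. Let the step-sizes satisfy (10), and let $0<\epsilon\le1/2$. For every mixing matrix, the iterates $(\mathbf x^k,\boldsymbol\lambda^k)$ of (6) converge to $(\mathbf x^*,\mathbf 1\otimes\lambda^*)$ with time constant

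$$
T=8/\epsilon+24\epsilon K^2.
$$

In particular, let $N=\max\{l/\mu,\ 6\sqrt{\kappa H_R}\}$ and choose

$$
\alpha=\frac1{\mu N},\qquad\beta=\frac n{mN},\qquad\epsilon=\frac1{77N}.\tag{12}
$$

Then (10) holds and, with an absolute implied constant,

$$
T=O\Big(\frac l\mu+\sqrt{\kappa n}+\frac{\sqrt{\kappa H}}R\Big).
$$

*Proof:* All norms in this proof are $\|\cdot\|_P$. Define

$$
V_k=\|u^k-u^*\|^2+\|\bar u^k-u^*\|^2,\qquad
r_k=\|\mathcal Tu^k-\bar u^k\|,\qquad
b_k=\frac{\|u^{k+1}-u^k\|}\epsilon.
$$

Expanding the squares in (6) and using nonexpansiveness gives

$$
V_{k+1}=\|\mathcal Tu^k-u^*\|^2+\|\bar u^k-u^*\|^2-2\epsilon(1-\epsilon)r_k^2\le V_k-\epsilon r_k^2.
$$

Next, $\|\bar u^{k+1}-\bar u^k\|=\epsilon r_k$. Subtracting two consecutive updates of $u$ therefore gives $b_{k+1}\le(1-\epsilon)b_k+\epsilon r_k$. By convexity, $b_{k+1}^2\le(1-\epsilon)b_k^2+\epsilon r_k^2$. Thus $U_k=V_k+b_k^2/2$ satisfies

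$$
U_{k+1}\le U_k-\frac\epsilon2(b_k^2+r_k^2).\tag{13}
$$

By (6), $\|u^k-\mathcal Tu^k\|\le\epsilon(b_k+r_k)$. Lemma 7 then gives $\|u^k-u^*\|\le\epsilon K(b_k+r_k)$. Also $\|\bar u^k-u^*\|\le\|u^k-u^*\|+r_k$. Together these imply

$$
U_k\le(2+6\epsilon^2K^2)(b_k^2+r_k^2).
$$

Combining this with (13), we obtain

$$
U_{k+1}\le\Big(1-\frac\epsilon{4+12\epsilon^2K^2}\Big)U_k\le e^{-2/T}U_k,
$$

which proves the first claim.

Under (12), we have $\alpha\le1/l$ and

$$
\alpha\beta a^2=\frac{\kappa n}{N^2}\le\frac n{36H_R}\le\frac1{18}.
$$

Since $\|A_i\|\le a$, condition (10) holds. The first maximum in (11) equals $1$. The second equals $N$, because $\kappa\ge1$. Hence $K=77N$, $\epsilon=1/K$ and $T=32K$. The second claim now follows from (8). ∎

**Corollary 1.** Fix a mixing matrix $W$, an integer $R\ge1$ and $\kappa\ge4$. Let $T^*$ be the infimum of the time constants that universal nested algorithms with $R$ rounds can guarantee on $W$ for all test problems with condition number at most $\kappa$. Then, with absolute implied constants,

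$$
T^*=\Theta\Big(\sqrt{\kappa\,(n+H/R^2)}\Big).
$$

*Proof:* The lower bound is Theorem 1. For the upper bound, use (6) and (12) with $\mu=l=1$, $a^2=2\kappa/(\kappa+1)$ and $m=2/(\kappa+1)$. Theorem 2 gives the required time constant, since $l/\mu=1$. It remains to check that this algorithm is nested and universal.

On a test problem, both proximal maps in (5) are the identity, and $\mathbf x^+=(1-\alpha)\mathbf x+\alpha\boldsymbol\xi$. Hence $\mathbf x$ and $2\mathbf x^+-\mathbf x$ are obtained from $\boldsymbol\xi$ by scalar rational filters. The vectors $\mathbf B\mathbf y$, $\boldsymbol\lambda$ and their anchors follow a linear recursion driven by $\mathbf A(2\mathbf x^+-\mathbf x)$. Its coefficients are polynomials in $W$ of degree at most $R$. So the algorithm is nested with $R$ rounds.

All test problems have $l=\|A_i\|=1$, so the chosen step-sizes satisfy (10) on each of them. The first part of Theorem 2 then gives convergence for every test problem and every mixing matrix. ∎

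**Remark 6.** With $R=\lceil\sqrt{H/n}\rceil$, algorithm (6) needs $O(\sqrt{\kappa n})$ iterations and $O(\sqrt{\kappa H})$ rounds whenever $l/\mu\le\sqrt{\kappa n}$. It thus meets both bounds of Theorem 1 at once. The tuning (12) uses $m$ and $H_R$, but condition (10) does not. Errors in these two quantities can cost speed, but cannot cause divergence as long as (10) is kept and $\epsilon\le1/2$.

## V. Examples

Table I compares round counts per digit on test problems with condition number $\kappa$. In each row, $W$ is the lazy simple random walk. The orders of $\chi$ and $H$ are standard [15].

**Table I. Orders of the communication bounds.**

| Network | $\chi$ | $H$ | Bound of [4] | Mudag [7] | Corollary 1, $R=1$ |
|---|---|---|---|---|---|
| Cycle | $n^2$ | $n^2$ | $n^{3/2}\sqrt\kappa$ | $n\sqrt\kappa\log(n\kappa)$ | $n\sqrt\kappa$ |
| 2D torus | $n$ | $n\log n$ | $n\sqrt\kappa$ | $\sqrt{n\kappa}\log(n\kappa)$ | $\sqrt{\kappa n\log n}$ |
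| 3D torus | $n^{2/3}$ | $n$ | $n^{5/6}\sqrt\kappa$ | $n^{1/3}\sqrt\kappa\log(n\kappa)$ | $\sqrt{n\kappa}$ |
| Regular expander | $1$ | $n$ | $\sqrt{n\kappa}$ | $\sqrt\kappa\log(n\kappa)$ | $\sqrt{n\kappa}$ |

The column for [4] uses the matrix condition number of that paper, which here equals

$$
\frac{n\max_i\|A_i\|^2}{\sigma_{\min}^2(A)}=\frac{n(\kappa+1)}2.
$$

For comparison, the contraction factor $\delta$ in [1, Theorem 3] satisfies $1-\delta\le\sigma_{\min}^2(A)/n$ on these problems. To see this, test the matrix $F$ of that theorem on consensus vectors and use $\alpha\beta\le1$. The factor also satisfies $1-\delta\le1/\chi$ when $B^2\le I-W$. That guarantee is therefore no better than order $n\kappa+\chi$, which is always at least $\sqrt{\kappa H}$.

In the first two rows, our universal algorithm improves on both earlier bounds. In the last two rows, for fixed $\kappa$ and large $n$, Mudag is faster than every universal nested algorithm. Universality has a real cost on these networks.

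Finally, $n$ and $\chi$ do not determine the answer. Let $n$ be even, let $J_r$ be the $r\times r$ averaging matrix, and consider

$$
W'=\Big(1-\frac1n\Big)I+\frac1nJ_n,\qquad
W''=\Big(1-\frac1n\Big)\operatorname{diag}(J_{n/2},J_{n/2})+\frac1nJ_n.
$$

Both have $\chi=n$. By (1), their hitting times are $n(n-1)$ and $2n-2$. The optimal round counts of universal nested algorithms are therefore $\Theta(n\sqrt\kappa)$ and $\Theta(\sqrt{n\kappa})$, respectively.

## VI. Conclusion

Within the class of Definition 1, the rate of NPGA can be improved to $\sqrt{\kappa n}$ iterations and $\sqrt{\kappa H}$ rounds per digit without giving up convergence on every network. No amount of memory allows a further improvement. The upper bound extends to nonsmooth problems in Cases I and II, with $l/\mu$ additional iterations.

The lower bound does not cover adaptive or time-varying algorithms. Nor does it cover algorithms that apply $A_i^\top$ to several different network signals per iteration, such as the double-loop methods of [4], [5]. It also relies on convergence being required for arbitrarily small edge weights, as [1] guarantees. We have not shown that the term $l/\mu$ is necessary, and we have not optimized the constants. Whether periodic algorithms can be universal and still beat the hitting-time bound remains open.

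## References

[1] J. Li and H. Su, "NPGA: A unified algorithmic framework for decentralized constraint-coupled optimization," *IEEE Trans. Control Netw. Syst.*, 2024; arXiv:2205.11119.

[2] S. A. Alghunaim, Q. Lyu, M. Yan, and A. H. Sayed, "Dual consensus proximal algorithm for multi-agent sharing problems," *IEEE Trans. Signal Process.*, 2021.

[3] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[4] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[5] J. Li and V. Lau, "Accelerated decentralized constraint-coupled optimization: A dual² approach," arXiv:2505.03719.

[6] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479.

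[7] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, and D. V. Yarmoshik, "On the complexity of decentralized optimization via global function parameters," *Uspekhi Mat. Nauk*, vol. 81, no. 3, 2026.

[9] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[11] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, 1985.

[12] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

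[13] I. Lestas and G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," *IEEE Trans. Autom. Control*, 2006.

[14] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," in *Proc. IEEE FOCS*, 2004.

[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[16] L. Condat, "A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, 2013.

[17] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, 2013.

[18] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, 2023.

[19] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.*, 2020.

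## Appendix A: Proof of Lemma 2

Write $\mathbf x(z)=\sum_k\mathbf x^kz^{-k}$, and similarly for other sequences. Every $n\times n$ matrix $G$ satisfies $\mathbf A^\top(G\otimes I_p)\mathbf A=G\circ S$. Hence (4) gives

$$
\big(I+L(z,W)\circ S\big)\boldsymbol\xi(z)=\frac z{z-1}\,c.\tag{14}
$$

Since $S$ has unit diagonal, the matrix on the left equals $(1+L(z,1))\,E(z,W)\circ S$. Therefore $\mathbf x(z)=Y(z)c$, where the rational matrix $Y$ satisfies

$$
\big(E(z,W)\circ S\big)Y(z)=q(z)I.
$$

By hypothesis, $Y$ has no pole in $\{|z|>\rho\}$. Thus $E(z,W)\circ S$ is invertible at every point of this region outside the stated exceptions. Its determinant is $(E_{ii}E_{jj}-\tau^2E_{ij}^2)\prod_{t\ne i,j}E_{tt}$, and the claim follows. ∎

## Appendix B: Proof of Lemma 3

Label the agents so that $\{1,2\}$ is an edge. Fix $w\in[0,1]$, $\tau\in[0,1)$ and a mixing matrix $W$. Define

$$
W^{(0)}=\operatorname{diag}\left(\frac12\begin{bmatrix}1+w&1-w\\1-w&1+w\end{bmatrix},\,I_{n-2}\right),\qquad
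W^{(\eta)}=(1-\eta)W^{(0)}+\eta W.
$$

The eigenvalues of $W^{(0)}$ lie in $\{1,w\}$, and $W^{(\eta)}$ is a mixing matrix of $\mathcal G$ for $0<\eta\le1$.

Let $Z$ be the finite set formed by the zeros of $M(\cdot,1)$, $M(\cdot,w)$ and $1+L(\cdot,1)$, together with the zeros and poles of $q$. It does not depend on $\tau$. As $\eta\to0$, we have $E(z,W^{(\eta)})\to E(z,W^{(0)})$ uniformly on compact subsets of $\{|z|>1\}\setminus Z$.

By universality and Lemma 2 with $\rho=1$, the function $E_{11}E_{22}-\tau^2E_{12}^2$ computed from $W^{(\eta)}$ has no zero on any such compact set, once $\eta$ is small. For $W^{(0)}$, we have

$$
E_{11}=E_{22}=\frac{1+E(z,w)}2,\qquad E_{12}=\frac{1-E(z,w)}2.
$$

The limit function is therefore

$$
\Big(\frac{1+\tau}2+\frac{1-\tau}2E(z,w)\Big)\Big(\frac{1-\tau}2+\frac{1+\tau}2E(z,w)\Big).
$$

It tends to $1$ at infinity, so it is not identically zero. By Hurwitz's theorem, it has no zero in $\{|z|>1\}\setminus Z$.

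As $\tau$ ranges over $[0,1)$, the ratios $\frac{1+\tau}{1-\tau}$ and $\frac{1-\tau}{1+\tau}$ cover $(0,\infty)$. Hence $E(\cdot,w)$ takes no negative value in $\{|z|>1\}\setminus Z$. Part 1 of Lemma 1 completes the proof. ∎

## Appendix C: Proof of Lemma 4

By Lemma 3, the principal root $\sqrt E$ has positive real part for $|z|>1$ and $w\in[0,1]$. Hence

$$
\Phi(z,w)=\frac{1-\sqrt{E(z,w)}}{1+\sqrt{E(z,w)}}=\sum_{k\ge1}\Phi_k(w)z^{-k}
$$

has modulus less than $1$ there. For real $z>1$ it is real, and

$$
\sqrt E\ge\frac{1-|\Phi|}{1+|\Phi|}.\tag{15}
$$

The Schwarz lemma in the variable $1/z$ gives $|\Phi(e^s,w)|\le e^{-s}$. With (15), this proves $E(e^s,w)\ge\tanh^2(s/2)$.

For the second bound, we extend $\Phi$ to complex $w$. Consider the power series in $1/z$ whose $k$-th coefficient is a polynomial in $w$ of degree at most $Rk$. They form an algebra. Substituting an element without constant term into a scalar power series gives another element. The algebra contains $L(z,w)$ and $L(z,1)$, so it contains $E$ and $\Phi$. Thus $\deg\Phi_k\le Rk$. Moreover, $\Phi_k(1)=0$, and Cauchy's estimate gives $|\Phi_k|\le1$ on $[0,1]$.

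Put $w=\cos^2(\phi/2)$ and $\zeta=e^{\mathrm i\phi}$, so that $w=(2+\zeta+\zeta^{-1})/4$. Then $\pi_k(\zeta)=\zeta^{Rk}\Phi_k(w)$ is a polynomial in $\zeta$. It is bounded by $1$ on the unit circle, and hence on the unit disk.

For fixed $|\omega|<1$, the series $\sum_k\pi_k(\zeta)\omega^k$ therefore converges uniformly on $\{|\zeta|\le1\}$. On the circle it equals $\Phi(z,w)$ with $1/z=\omega\zeta^R$, so its modulus is at most $1$. By the maximum principle, the same bound holds in the disk.

Now take $\omega=e^{-s}\zeta^{-R}$ when $\operatorname{Im}\phi\ge0$, and use evenness in $\phi$ otherwise. We conclude that

$$
G(s,\phi)=\sum_{k\ge1}\Phi_k\big(\cos^2(\phi/2)\big)e^{-ks}
$$

is holomorphic and bounded by $1$ on the domain $\{\operatorname{Re}s>R|\operatorname{Im}\phi|\}\subset\mathbb C^2$. It vanishes when $\phi=0$.

Fix real $s>0$ and $\phi\in[0,\pi]$, and let $r=\sqrt{s^2+R^2\phi^2}$. For $\operatorname{Re}u>0$, define

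$$
F(u)=G\Big(\frac{u+r^2/u}2,\ \frac{u-r^2/u}{2\mathrm iR}\Big).
$$

The argument lies in the domain of $G$, because $u$ and $r^2/u$ both have positive real part. We have $F(r)=0$ and $F(s+\mathrm iR\phi)=\Phi(e^s,w)$. Part 3 of Lemma 1 gives

$$
|\Phi(e^s,w)|^2\le\frac{|s+\mathrm iR\phi-r|^2}{|s+\mathrm iR\phi+r|^2}=\frac{r-s}{r+s}.
$$

Inserting this into (15) yields

$$
\sqrt{E(e^s,w)}\ge\frac{\sqrt{r+s}-\sqrt{r-s}}{\sqrt{r+s}+\sqrt{r-s}}=\frac s{r+\sqrt{r^2-s^2}}\ge\frac s{2r}.
$$

Finally, $1-w=\sin^2(\phi/2)\ge\phi^2/\pi^2$, so $r^2\le s^2+\pi^2R^2(1-w)$. This proves the second bound. ∎

## Appendix D: Proof of Lemma 5

By Lemma 3, the matrix $E(z,W)$ is continuous and positive definite for real $z>1$. The claim is therefore clear for $i=j$. Fix $i\ne j$ and define the rational function

$$
X(z)=\frac{E_{ij}(z)^2}{E_{ii}(z)E_{jj}(z)}.
$$

We first determine $X(1)$. Take $A=I$ and $c=\mathbf e_j$, so that $\lambda^*=\mathbf e_j$. By (4) and (14), the $j$-th coordinate of $\lambda_i^k$ has the transform

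$$
\frac{L(z,W)_{ij}}{1+L(z,W)_{jj}}\cdot\frac z{z-1}=\frac{E_{ij}(z)}{E_{jj}(z)}\cdot\frac z{z-1}.
$$

This coordinate converges to $1$. By Abel's theorem, $E_{ij}/E_{jj}\to1$ as $z\downarrow1$. The same holds with $i$ and $j$ exchanged. Hence $X(1)=1$, and $E_{ij}(z)>0$ for $z>1$ close to $1$.

Next, let $\tau_0=(\kappa-1)/(\kappa+1)$ and $\Psi=1-\tau_0^2X$. The test problems with $\tau\le\tau_0$ have condition number at most $\kappa$. If $\Psi(z)$ is negative, then $\tau^2X(z)=1$ for some $\tau\in(0,\tau_0)$. By Lemma 2, this happens at only finitely many points of $\{|z|>e^{-1/T}\}$.

By part 1 of Lemma 1, the function $\sigma\mapsto\sqrt{\Psi(e^\sigma)}$ is therefore holomorphic with positive real part on $\{\operatorname{Re}\sigma>-1/T\}$. It is real for real $\sigma$. Part 2 gives

$$
\Psi(e^\sigma)\le(1-\tau_0^2)(1+\sigma T)^2\qquad\text{for }\sigma\ge0.
$$

Since $\kappa\ge4$, we have $(1-\tau_0^2)/\tau_0^2=4\kappa/(\kappa-1)^2\le64/(9\kappa)$. For $0\le\sigma\le s=\sqrt\kappa/(65T)$, it follows that

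$$
1-X(e^\sigma)\le\frac{64}{9\kappa}\big(2\sigma T+\sigma^2T^2\big)\le\frac{64}9\Big(\frac1{65}+\frac1{65^2}\Big)<\frac19.
$$

Thus $X>8/9$ on $(1,e^s]$. In particular, $E_{ij}$ does not vanish on this interval, so it stays positive. The claim follows by taking square roots at $z=e^s$. ∎

## Appendix E: Proof of Lemma 6

Let $\nu=R+1$ and $w=\cos^2\vartheta$, with $0<\vartheta\le\pi/2$. If $\vartheta\ge\pi/\nu$, then $\nu\sin\vartheta\ge2$, so $p_R(w)\le1/4$. If $\vartheta<\pi/\nu$, we use the classical identity

$$
\frac{\nu^2}{\sin^2\nu\vartheta}-\frac1{\sin^2\vartheta}=\sum_{j=1}^{\nu-1}\frac1{\sin^2(\vartheta+j\pi/\nu)}.
$$

The right side is even and convex on $(-\pi/\nu,\pi/\nu)$. It is therefore at least its value at zero, which is $(\nu^2-1)/3\ge R^2/3$. Multiplying by $\sin^2\vartheta=1-w$ gives $1/p_R(w)\ge1+R^2(1-w)/3$.

In both cases $p_R(w)<1$, and

$$
1\le\frac1{1-p_R(w)}\le\frac43+\frac3{R^2(1-w)}.
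$$

Since $p_R(1)=1$, the null space of $B$ is spanned by $\mathbf 1$. Multiplying the last display at $w=w_t$ by $n\,v_t(i)^2$ and summing over $t\ge2$ gives (8).

To prove (9), let $b_i=B^\dagger(\mathbf e_i-\mathbf e_1)$. Then $Bb_i=\mathbf e_i-\mathbf e_1$. Since $\|B^\dagger\mathbf e_j\|^2\le8H_R/n$ for every $j$, we have $\|b_i\|^2\le32H_R/n$.

Let $\Xi=[\psi_1,\dots,\psi_n]B$. Its Frobenius norm is $\|\Xi\|_F=\|\mathbf B\boldsymbol\psi\|$, and $\psi_i=\Xi b_i$ because $\psi_1=0$. Summing $\|\psi_i\|^2\le\|\Xi\|_F^2\|b_i\|^2$ over $i$ gives the first inequality. For the second,

$$
\sum_i\|A_i^\top\Xi b_i\|^2\le\frac{32H_R}n\sum_i\|A_i^\top\Xi\|_F^2=\frac{32H_R}n\|A^\top\Xi\|_F^2\le\frac{32a^2H_R}n\|\Xi\|_F^2.\qquad∎
$$

## Appendix F: Proof of Lemma 7

Substitute $\mathbf x=\sqrt\alpha\,\mathbf x'$ and $(\mathbf y,\boldsymbol\lambda)=\sqrt\beta\,(\mathbf y',\boldsymbol\lambda')$. This turns (5) into the same step with unit step-sizes. The data $\mu,l,m,a,A$ become $\alpha\mu,\alpha l,\beta m,\sqrt{\alpha\beta}\,a,\sqrt{\alpha\beta}\,A$, and $K$ is unchanged. We may therefore assume that

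$$
\alpha=\beta=1,\qquad l\le1,\qquad\|\mathbf A\|^2\le1/8.
$$

*Fixed point and nonexpansiveness.* Define

$$
P=\begin{bmatrix}I&0&-\mathbf A^\top\\0&I&\mathbf B\\-\mathbf A&\mathbf B&I\end{bmatrix},\qquad
\mathcal M(u)=\begin{bmatrix}\partial g(\mathbf x)+\mathbf A^\top\boldsymbol\lambda\\-\mathbf B\boldsymbol\lambda\\\partial\mathbf h(\boldsymbol\lambda)-\mathbf A\mathbf x+\mathbf B\mathbf y\end{bmatrix},
$$

and let $\|u\|_P^2=u^\top Pu$. Since $\|\mathbf A\|^2+\|\mathbf B\|^2\le1/4$, we have $\frac12I\le P\le\frac32I$. The operator $\mathcal M$ is monotone, and $u^+=\mathcal Tu$ is equivalent to

$$
P(u-u^+)\in\mathcal M(u^+)+(\nabla f(\mathbf x),0,0).\tag{16}
$$

The blocks of $\mathbf A\mathbf x^*-\mathbf e_1\otimes A\mathbf x^*$ sum to zero. This vector therefore equals $\mathbf B\mathbf y^*$ for some $\mathbf y^*\in\operatorname{range}(\mathbf B)$. By Assumption 1 and (16), $u^*$ is a fixed point.

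Take two inputs of $\mathcal T$. Let $\Delta$ be their difference, $\Delta^+$ the difference of the outputs, and $\Delta_f$ the difference of the gradients of $f$ at the inputs. Monotonicity of $\mathcal M$ and cocoercivity of $\nabla f$ give

$$
\langle P(\Delta-\Delta^+),\Delta^+\rangle\ge\frac{\|\Delta_f\|^2}l-\|\Delta_f\|\,\|\Delta-\Delta^+\|\ge-\frac l4\|\Delta-\Delta^+\|^2.
$$

It follows that

$$
\|\Delta^+\|_P^2\le\|\Delta\|_P^2-\|\Delta-\Delta^+\|_P^2+\frac l2\|\Delta-\Delta^+\|^2\le\|\Delta\|_P^2.
$$

*Error bound.* Set

$$
\Gamma=\max\big\{1,\sqrt{32a^2H_R/n}\big\},\qquad T_0=\max\big\{1/\mu,\ n/m,\ \sqrt{32H_R}\big\},
$$

so that $K=77\Gamma^2T_0$. Let $u\in\mathcal U$ and $u^+=\mathcal Tu$, and write $\tilde u=u^+-u^*=(\tilde{\mathbf x},\tilde{\mathbf y},\tilde{\boldsymbol\lambda})$. The residual

$$
r=P(u-u^+)+\big(\nabla f(\mathbf x^+)-\nabla f(\mathbf x),0,0\big)
$$

satisfies $\|r\|\le\frac52\|u-u^+\|$. By (16), its three components are

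$$
r_x=\varphi+\mathbf A^\top\tilde{\boldsymbol\lambda},\qquad
r_y=-\mathbf B\tilde{\boldsymbol\lambda},\qquad
r_\lambda=\mathbf e_1\otimes\varsigma-\mathbf A\tilde{\mathbf x}+\mathbf B\tilde{\mathbf y}.\tag{17}
$$

Here $\varphi$ is a difference of subgradients of $f+g$ at $\mathbf x^+$ and $\mathbf x^*$, and $\varsigma$ is a difference of subgradients of $h^*$ at $\lambda_1^+$ and $\lambda^*$. Taking the inner product of (17) with $\tilde u$ gives

$$
\mathcal D:=\langle\varphi,\tilde{\mathbf x}\rangle+\langle\varsigma,\tilde\lambda_1\rangle=\langle r,\tilde u\rangle\le\|r\|\,\|\tilde u\|.
$$

Both terms of $\mathcal D$ are nonnegative. We bound the three components of $\tilde u$ in turn.

First, strong convexity gives

$$
\|\tilde{\mathbf x}\|\le\sqrt{T_0\mathcal D}.\tag{18}
$$

Second, since $\tilde{\mathbf y}\in\operatorname{range}(\mathbf B)$ and $B\mathbf 1=0$, we can write $\tilde{\mathbf y}=\mathbf B\boldsymbol\psi$ with $\psi_1=0$. The inner product of the last equation in (17) with $\boldsymbol\psi$ gives

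$$
\|\tilde{\mathbf y}\|^2=\langle r_\lambda,\boldsymbol\psi\rangle+\langle\tilde{\mathbf x},\mathbf A^\top\boldsymbol\psi\rangle.
$$

By (9) and (18),

$$
\|\tilde{\mathbf y}\|\le T_0\|r\|+\Gamma\sqrt{T_0\mathcal D}.\tag{19}
$$

Third, let $\boldsymbol\psi'=\tilde{\boldsymbol\lambda}-\mathbf 1\otimes\tilde\lambda_1$. Since $\mathbf B\boldsymbol\psi'=-r_y$, inequality (9) gives $\|\boldsymbol\psi'\|\le T_0\|r\|$ and $\|\mathbf A^\top\boldsymbol\psi'\|\le\Gamma\|r\|$.

In Case II, $h^*$ is $m$-strongly convex, so $\sqrt n\,\|\tilde\lambda_1\|\le\sqrt{T_0\mathcal D}$. In Case I, cocoercivity gives $\|\varphi\|^2\le l\mathcal D$. The first equation in (17) then yields

$$
\sqrt{ml}\,\|\tilde\lambda_1\|\le\|A^\top\tilde\lambda_1\|=\|r_x-\varphi-\mathbf A^\top\boldsymbol\psi'\|\le\sqrt{l\mathcal D}+(1+\Gamma)\|r\|.
$$

Since $n/m\le T_0$ and $1/l\le T_0$, this implies $\sqrt n\,\|\tilde\lambda_1\|\le\sqrt{T_0\mathcal D}+(1+\Gamma)T_0\|r\|$. In both cases,

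$$
\|\tilde{\boldsymbol\lambda}\|\le\sqrt{T_0\mathcal D}+(2+\Gamma)T_0\|r\|.\tag{20}
$$

Adding (18)–(20) and using $\Gamma\ge1$, we obtain

$$
\|\tilde u\|\le3\Gamma\sqrt{T_0\|r\|\,\|\tilde u\|}+4\Gamma T_0\|r\|\le\frac12\|\tilde u\|+\frac{17}2\Gamma^2T_0\|r\|.
$$

Hence $\|\tilde u\|\le17\Gamma^2T_0\|r\|$, and

$$
\|u-u^*\|\le\|u-u^+\|+\|\tilde u\|\le44\,\Gamma^2T_0\|u-u^+\|.
$$

Passing to $\|\cdot\|_P$ costs a factor of at most $\sqrt3$. Since $44\sqrt3<77$, the proof is complete. ∎
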